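# On the Hessian of the Doubly Augmented Lagrangian for One-Shot Methods with Additional Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-shot methods for design optimization use a doubly augmented Lagrangian as merit function. Walther, Gauger, and Richert extended it to problems with $p$ equality constraints besides the state equation. The main theorem of their 2015 preprint states that, for suitable penalty parameters, its Hessian at a KKT point is positive semidefinite exactly when the reduced Hessian is. We show that this theorem is false for every $p\ge1$, so it cannot be proved as stated. Under its regularity assumptions, the Hessian always has at least $p$ negative eigenvalues.

One change of variables gives the full inertia of the Hessian and two corrected theorems. Under the original parameter condition, the reduced Hessian is positive semidefinite if and only if there are exactly $p$ negative eigenvalues. If $p$ suitable further components of the gradient of the Lagrangian are penalized, and the weight of the constraint residual is large enough, then the equivalence holds in its original form.

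## 1 Introduction

We consider design problems

$$\min_{y,u} f(y,u)\quad\text{s.t.}\quad G(y,u)=y,\quad h(y,u)=0, \tag{1}$$

with a state $y\in\mathbb R^n$ and a design $u\in\mathbb R^m$. The first constraint is the state equation in fixed point form. The second consists of $p$ additional equations, where $0\le p\le m$.

For $p=0$, Hamdi and Griewank [7] added the squared primal and adjoint residuals to the Lagrangian. They showed that, for suitable weights, the Hessian of the resulting function $L^a$ at a Karush-Kuhn-Tucker (KKT) point inherits its definiteness from the reduced Hessian. Theorem 4.1 of the preprint [9] by Walther, Gauger, and Richert asserts the same for $p\ge1$. This line of work continues in the journal version [8], in [10], and for inequality constraints in [5]. We have not been able to consult [8] and [10], and so cannot exclude that the defect described below was noticed there. All references to the theorem concern [9].

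In the present paper, we show that the theorem fails for all $p\ge1$, and we replace it by an exact formula for the inertia. The formula covers both $L^a$ and a modified function for which the intended statement is true. Its proof consists of one substitution and the completion of a square. It needs no pseudoinverse, no block matrix products and no eigenvalue perturbation argument.

The ingredients have clear predecessors. Transforming the Hessian by a congruence is the approach of [7, 9]. The null space splitting is the one behind the classical inertia formula for KKT matrices, see Chabrillac and Crouzeix [3] and Gould [6]. The modified function belongs to the class of exact augmented Lagrangians of Di Pillo and Grippo [4], see also [2, Section 4.3]. It amounts to the construction of [7] with $p$ design variables counted as states. None of these results is used in the proofs. We rely on Sylvester's law of inertia: an invertible linear substitution preserves the numbers of positive, negative and zero eigenvalues of a quadratic form.

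Section 2 fixes the assumptions and defines the merit functions. Section 3 identifies their stationary points. Section 4 contains the counterexample, the inertia formula and the corrected theorems. The penalty parameters are discussed in Section 5, and Section 6 concludes.

## 2 Problem Statement

Put $x=(y,u)$ and $\hat\lambda=(\lambda,\mu)\in\mathbb R^{n+p}$, and define

$$\hat G(x)=\begin{pmatrix}G(y,u)-y\\ h(y,u)\end{pmatrix},\qquad L(x,\hat\lambda)=f(x)+\hat\lambda^\top\hat G(x).$$

A KKT point is a zero of $\nabla L$. As in [9], we write $A=\hat G_x$, $\Delta G_y=I-G_y$ and $N=L+y^\top\lambda$, so that $N_{xx}=\nabla^2_{xx}L$.

**Assumption 2.1** (Smoothness and regularity). *The functions $f$, $G$, $h$ are twice continuously differentiable. At the points considered, the square block $\hat G_1$ in*

$$A=\begin{pmatrix}\hat G_1&\hat G_2\end{pmatrix},\qquad \hat G_1\in\mathbb R^{(n+p)\times(n+p)},$$

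*is invertible.*

Both properties are assumed in [9] and are in force from now on. The further assumption $\|G_y\|\le\rho<1$ of [9] is needed only for one bound in Section 5. We set

$$U=\begin{pmatrix}I_{n+p}\\0\end{pmatrix},\qquad Z=\begin{pmatrix}-\hat G_1^{-1}\hat G_2\\ I_{m-p}\end{pmatrix},\qquad H=Z^\top N_{xx}Z .$$

Then $AU=\hat G_1$ and $AZ=0$, and the matrix $(U\ \ Z)$ is invertible. The matrix $H$ is the reduced Hessian. Its inertia does not depend on the basis chosen for $\ker A$. If $m=p$, then $H$ is empty and counts as positive definite.

For $n\le k\le n+p$, let

- $g_k$ be the vector of the first $k$ components of $\nabla_xL$,
- $A_k$ be the matrix of the first $k$ columns of $A$,
- $N_{[k]}$ be the leading $k\times k$ block of $N_{xx}$.

For parameters $\alpha,\beta>0$, define

$$L^a_k=L+\frac\alpha2\|\hat G\|^2+\frac\beta2\|g_k\|^2,\qquad E_k=\alpha\beta A_k^\top A_k-I_k-\beta N_{[k]} . \tag{2}$$

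Since $g_n=N_y^\top-\lambda$, the doubly augmented Lagrangian of [9] is $L^a=L^a_n$. The modified function is

$$L^a_{n+p}=L^a+\frac\beta2\sum_{i=1}^pN_{u_i}^2 .$$

## 3 Correspondence Condition

With $D=\operatorname{diag}(\beta I_k,\,0_{n+m-k},\,\alpha I_{n+p})$, we have $L^a_k=L+\frac12\nabla L^\top D\,\nabla L$. Therefore

$$\nabla L^a_k=(I+\nabla^2L\,D)\,\nabla L,\qquad\text{where}\quad \nabla^2L=\begin{pmatrix}N_{xx}&A^\top\\A&0\end{pmatrix}. \tag{3}$$

The following counterpart of [9, Proposition 3.2] applies to all $k$.

**Proposition 3.1** (Correspondence condition). *Every KKT point is a stationary point of $L^a_k$. A stationary point of $L^a_k$ at which $E_k$ is invertible is a KKT point.*

*Proof.* The first statement follows from (3). At a stationary point of $L^a_k$, the last $n+p$ rows and the first $k$ rows of (3) read

$$\hat G+\beta A_kg_k=0,\qquad g_k+\beta N_{[k]}g_k+\alpha A_k^\top\hat G=0 .$$

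Eliminating $\hat G$ gives $E_kg_k=0$. Hence $g_k=0$ and $\hat G=0$, that is, $D\nabla L=0$. Now (3) yields $\nabla L=0$. □

## 4 The Hessian of the Augmented Lagrangian

Theorem 4.1 of [9] makes the following assertion. If

$$\alpha\beta\,\Delta G_y^\top\Delta G_y\succ I+\beta N_{yy} \tag{4}$$

and $\alpha$ is sufficiently large, then at a KKT point

$$\nabla^2L^a\succeq0\iff H\succeq0. \tag{5}$$

**Example 4.1** (Counterexample). Let $n=p=1$, $m=2$ and

$$f=\tfrac12u_2^2,\qquad G=0,\qquad h=y+u_1 .$$

Here $G_y=0$ and $\hat G_1=\left(\begin{smallmatrix}-1&0\\1&1\end{smallmatrix}\right)$, so all assumptions of [9] hold. The origin is the only KKT point, and $H=1$. Condition (4) reads $\alpha\beta>1$. The function

$$L^a=\tfrac12u_2^2-\lambda y+\mu(y+u_1)+\tfrac\alpha2\big(y^2+(y+u_1)^2\big)+\tfrac\beta2(\mu-\lambda)^2$$

is a quadratic form. At $y=u_2=0$, $u_1=1$, $\lambda=\mu=-\alpha$, it takes the value $-\alpha/2$. Thus (5) fails for all $\alpha,\beta>0$.

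The last step of the proof in [9] applies Weyl's inequality to rank-one matrices $ab^\top$ whose eigenvalues all vanish. That inequality requires symmetric summands. For nonzero $a\perp b$, the symmetric matrix $ab^\top+ba^\top$ has the eigenvalues $\pm\|a\|\|b\|$, so adding it can destroy semidefiniteness.

For a symmetric matrix $M$, let $\operatorname{In}(M)$ be the triple of the numbers of its positive, negative and zero eigenvalues.

**Theorem 4.2** (Inertia formula). *Let Assumption 2.1 hold at a KKT point of (1), let $\alpha,\beta>0$, and let $n\le k\le n+p$. Then $L^a_k$ is twice differentiable at that point, and*

$$\operatorname{In}(\nabla^2L^a_k)=\operatorname{In}(H)+\operatorname{In}(E_k)+(n+p,\ n+p-k,\ 0). \tag{6}$$

*Proof.* In (3), the first factor is continuous. The second is differentiable and vanishes at the KKT point. Hence $\nabla^2L^a_k$ exists there and equals $\nabla^2L+\nabla^2L\,D\,\nabla^2L$. Its quadratic form in a direction $(\xi,\nu)\in\mathbb R^{n+m}\times\mathbb R^{n+p}$ is

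$$Q=\xi^\top N_{xx}\xi+2\nu^\top A\xi+\alpha\|A\xi\|^2+\beta\sum_{i=1}^k(N_{xx}\xi+A^\top\nu)_i^2 . \tag{7}$$

Introduce new variables $(v,w,r)$ by

$$\xi=Zv+Uw,\qquad r=U^\top(N_{xx}\xi+A^\top\nu)=U^\top N_{xx}\xi+\hat G_1^\top\nu .$$

This substitution is invertible because $(U\ \ Z)$ and $\hat G_1$ are. From $Zv=\xi-Uw$ and $A\xi=\hat G_1w$ we get

$$\xi^\top N_{xx}\xi=v^\top Hv+2w^\top U^\top N_{xx}\xi-w^\top N_{[n+p]}w,\qquad 2\nu^\top A\xi=2w^\top r-2w^\top U^\top N_{xx}\xi .$$

The mixed terms cancel in the sum. Split $w=(w_a,w_b)$ and $r=(r_a,r_b)$ after the $k$th component, and partition $C=\alpha\hat G_1^\top\hat G_1-N_{[n+p]}$ in the same way. Then

$$Q=v^\top Hv+w^\top Cw+2w^\top r+\beta\|r_a\|^2 .$$

Finally, replace $r$ by

$$t_a=r_a+w_a/\beta,\qquad t_b=r_b+C_{ba}w_a+\tfrac12C_{bb}w_b,$$

which is again invertible. Since $C_{aa}-I_k/\beta=E_k/\beta$, we obtain

$$Q=v^\top Hv+\frac1\beta\,w_a^\top E_kw_a+\beta\|t_a\|^2+2w_b^\top t_b .$$

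The four terms involve disjoint sets of variables. The third has $k$ positive squares. The fourth equals $\frac12\|w_b+t_b\|^2-\frac12\|w_b-t_b\|^2$, so it has $n+p-k$ squares of each sign. Sylvester's law gives (6). □

The first corrected version keeps the function $L^a$ and the condition (4), and changes the conclusion.

**Corollary 4.3** (The original function). *Let Assumption 2.1 hold at a KKT point, and let $\alpha,\beta>0$.*

*(a) The Hessian $\nabla^2L^a$ has at least $p$ negative eigenvalues. If $p\ge1$, the point is not a local minimizer of $L^a$, and (5) fails whenever $H\succeq0$.*

*(b) If (4) holds, then*

$$\operatorname{In}(\nabla^2L^a)=\operatorname{In}(H)+(2n+p,\ p,\ 0).$$

*In particular, $H\succeq0$ if and only if $\nabla^2L^a$ has exactly $p$ negative eigenvalues. For $p=0$, this is (5).*

*Proof.* Take $k=n$ in (6). This gives (a). Under (4), the matrix

$$E_n=\big(\alpha\beta\,\Delta G_y^\top\Delta G_y-I-\beta N_{yy}\big)+\alpha\beta\,h_y^\top h_y$$

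is positive definite, which gives (b). □

Part (b) needs no lower bound on $\alpha$ beyond (4). The second corrected version keeps the conclusion and changes the function.

**Corollary 4.4** (The modified function). *Let Assumption 2.1 hold at a KKT point, and let $\beta>0$. Denote by $\alpha^*$ the largest eigenvalue of*

$$S=\hat G_1^{-\top}\big(N_{[n+p]}+I/\beta\big)\hat G_1^{-1}.$$

*For every $\alpha>\max\{\alpha^*,0\}$,*

$$\operatorname{In}(\nabla^2L^a_{n+p})=\operatorname{In}(H)+(2n+2p,\ 0,\ 0).$$

*Hence $\nabla^2L^a_{n+p}$ is positive semidefinite if and only if $H$ is, and positive definite if and only if $H$ is. If $0<\alpha<\alpha^*$, then $\nabla^2L^a_{n+p}$ has a negative eigenvalue.*

*Proof.* Take $k=n+p$ in (6) and note that $E_{n+p}=\beta\,\hat G_1^\top(\alpha I-S)\hat G_1$. □

Singular $H$ requires no separate treatment here. This differs from the classical augmented Hessian $N_{xx}+\alpha A^\top A$, which can be indefinite for every $\alpha$ although $H\succeq0$, see Anstreicher and Wright [1].

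**Remark 4.5** (Fewer than $n+p$ residuals never suffice). Replace $g_k$ in (2) by $P^\top\nabla_xL$, where $P$ is any fixed matrix with fewer than $n+p$ columns. The last term of (7) becomes $\beta\|P^\top(N_{xx}\xi+A^\top\nu)\|^2$. Choose $\nu\ne0$ with $P^\top A^\top\nu=0$, and put $\xi=A^\top\nu$. Then $\xi\neq0$, because $A$ has full row rank, and

$$Q(\xi,t\nu)=Q(\xi,0)+2t\|\xi\|^2\to-\infty\quad\text{as }t\to-\infty .$$

So the modified function penalizes the smallest possible number of components. The argument also explains the failure of (5): the $n$ adjoint residuals cannot control $n+p$ multipliers, and $L^a$ is affine along every multiplier direction $\nu$ with $\hat G_y^\top\nu=0$.

The function used for inequality constraints in [5, Eq. (19)] has the same defect. For fixed $x$, its adjoint penalty is constant along such a direction. Its remaining part is concave in the multipliers, being a minimum of affine functions over the slack variables. It therefore has no strict local minimizer, contrary to the conclusion drawn in [5].

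## 5 Choice of the Parameters $\alpha$ and $\beta$

If $\|G_y\|\le\rho<1$, then $\|\Delta G_yw\|\ge(1-\rho)\|w\|$ for all $w$. Hence the condition

$$\alpha\beta(1-\rho)^2>1+\beta\|N_{yy}\|$$

used in [7, 9] implies (4), and Corollary 4.3(b) applies.

For the modified function, let $\sigma>0$ be the smallest singular value of $\hat G_1$. By (2), the analogous condition

$$\alpha\beta\sigma^2>1+\beta\|N_{[n+p]}\| \tag{8}$$

implies $E_{n+p}\succ0$, or equivalently $\alpha>\alpha^*$.

Let $\Omega$ be a compact set of points $(x,\hat\lambda)$ on which $\hat G_1$ is invertible, and fix $\beta>0$. By continuity, (8) holds on all of $\Omega$ once $\alpha$ is large enough. For such $\alpha$, Proposition 3.1 and Corollary 4.4 have two consequences. Every unconstrained local minimizer of $L^a_{n+p}$ that lies in $\Omega$ is a KKT point with $H\succeq0$. Conversely, every KKT point in $\Omega$ with $H\succ0$ is a strict local minimizer of $L^a_{n+p}$.

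## 6 Conclusion and Outlook

With additional equality constraints, no KKT point satisfying Assumption 2.1 is a local minimizer of the doubly augmented Lagrangian of [9], whatever the penalty parameters. Theorem 4.1 of [9] is therefore true only for $p=0$. Under (4), the Hessian has exactly $p$ more negative eigenvalues than the reduced Hessian. Penalizing the $p$ design derivatives that belong to the invertible block $\hat G_1$ removes these eigenvalues for large $\alpha$, and restores the intended equivalence, including the semidefinite case.

We have not studied search directions. It remains to construct a one-shot update, in particular for $\mu$, that yields descent for the modified function.
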